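# Coarse-to-Fine Inference in Smoothed Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine inference relies on most variables being settled early. We show that randomly perturbing the unit weights turns this idea into a polynomial-time algorithm. Consider a Markov network of bounded order on $n$ variables with boundedly many states, whose interactions among $j\ge2$ variables have size at most $Bn^{2-j}$. Add independent noise of density at most $1/(\sigma Bn)$ to its unit weights, where $0<\sigma\le1$. With high probability, we can then sample, and approximate the partition function and marginals to accuracy $\epsilon$, in $n^{O(1/\sigma^2)}\epsilon^{-O(1)}$ operations. The bound does not depend on $B$, so it holds at every temperature. It covers Markov logic networks with unary query predicates and arbitrary relational evidence. Under the randomized Exponential Time Hypothesis, the exponent is optimal for sampling and for the partition function. For Boolean networks of fixed degree $\Delta$ and pair interactions bounded by $B\ge1$, we show that noise of order $B\Delta$ suffices for polynomial time, and that this order cannot be lowered in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

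## Introduction

Relational evidence destroys the symmetries that lifted inference needs, and makes exact inference #P-hard even for simple models (Van den Broeck and Davis 2012). Kiddon and Domingos (2011) responded with Coarse-to-Fine Probabilistic Inference (CFPI), which solves a coarse model, prunes the nearly certain atoms, and refines the rest. Their experiments show large speedups. Their general error bound, however, is exponential in the number of features, and they give no bound on running time. When can such a scheme be both fast and accurate?

It cannot be so always, since these models encode Max-Cut. We therefore use smoothed analysis (Spielman and Teng 2004). An adversary chooses the model and the evidence, and then only the unit weights are perturbed. The noise is an arbitrarily small fixed fraction $\sigma$ of the largest influence that the other variables can have on one variable. We prove that inference then takes $n^{O(1/\sigma^2)}$ operations for dense models of any fixed order, at any temperature (Theorem 4). Assuming the randomized Exponential Time Hypothesis (ETH), the exponent cannot be improved (Theorem 5).

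The proof has two parts. First, noise leaves few variables close to a tie at every scale, and a coarse-to-fine search uses this to list all local optima. Second, we show that for any distribution, sampling reduces to sampling from its pseudo-likelihood, at a cost polynomial in the total pseudo-likelihood mass. Lists of local optima supply those samples. The second part is needed because, at intermediate temperatures, no short list of worlds carries much probability.

Earlier guarantees for dense models are weaker in accuracy or require weak couplings. Sampling schemes approximate the optimum (Arora, Karger, and Karpinski 1999), and variational methods approximate $\ln Z$ with an additive error that grows with $n$ (Jain, Koehler, and Risteski 2019). Koehler, Lee, and Risteski (2022) sample approximately low-rank Ising models, but their exponent grows with the inverse temperature. Beier and Vöcking (2006) tie running times polynomial in the inverse noise level to pseudo-polynomial solvability, which our strongly NP-hard problems lack. Our search is closest to that of Karpinski and Schudy (2009), who guess a sample of the solution, fix the clear-cut variables, and recurse on the others to obtain approximation schemes.

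For Ising models of degree $\Delta$ and coupling $B$, Helmuth et al. (2021) give a deterministic approximation scheme under Gaussian fields of standard deviation of order $B\Delta^3$. They note that the exponent can be brought close to $2$, and leave more moderate fields open. El Alaoui et al. (2023) and Han (2026) analyze Gibbs sampling in the ferromagnetic case. For $B\ge1$, Theorem 6 gives a randomized scheme at the optimal order $B\Delta$, with couplings of either sign and any fixed order.

After fixing notation, we present the search, the inference algorithm, the lower bound, and the result for sparse networks.

## Background

Variable $i\in\{1,\dots,n\}$, with $n\ge2$, takes one of at most $q$ states. A *world* $x$ assigns a state to each variable. A model of *order* $r$ has a *score* $H(x)=\sum_{|O|\le r}\theta_O(x_O)$, given by finite tables $\theta_O$. It defines $\mu(x)=e^{H(x)}/Z$. A *MAP world* maximizes $H$. The *pseudo-likelihood* (Besag 1975) and its total mass are
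$$\mathrm{PL}(x)=\prod_i\mu(x_i\mid x_{-i}),\qquad \Psi=\sum_x\mathrm{PL}(x).$$

A *Markov logic network* (MLN) is a set of weighted first-order clauses, and its score is the total weight of the satisfied groundings (Domingos and Lowd 2009). In a *typed* MLN, the weights may depend on the types of the objects involved.

Constants in $O(\cdot)$ depend only on $q$ and $r$. Upper bounds count operations on real numbers, including exponentials and logarithms. Lower bounds are in the usual bit model. Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

## Representation

For worlds $x,y$ and a set $U$ of variables, let
$$\partial_UH(x,y)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}H(y_V,x_{-V}).$$

**Definition 1** $H$ has *coupling bound* $B>0$ if $|\partial_UH(x,y)|\le Bn^{2-|U|}$ for all $x,y$ and all $|U|\ge2$.

Unit weights are unrestricted. For example, $\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i$ on $\{0,1\}^n$ has coupling bound $B$ whenever all $|J_{ij}|\le B$. In general, the other variables can shift the score difference between two states of one variable by at most $Bn$.

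**Definition 2** For $0<\sigma\le1$, *$\sigma$-noise* is a family of independent random vectors $\xi_1,\dots,\xi_n$ such that each $\xi_i(a)-\xi_i(b)$, for $a\ne b$, has density at most $1/(\sigma Bn)$. The *perturbed model* is $H_\xi(x)=H(x)+\sum_i\xi_i(x_i)$.

Changing the temperature rescales $B$ and the noise together, and leaves $\sigma$ unchanged.

Call a predicate *hidden* if some grounding of it is absent from the evidence.

**Proposition 1** *Consider a typed MLN over $n$ objects whose clauses have no constants and at most $r\ge2$ variables. Let $w$ be the sum, over the underlying untyped clauses, of the largest absolute weight that a grounding receives. Suppose each hidden predicate is either unary, or binary and confined to clauses whose hidden predicates together involve at most two variables. Then, for any evidence, summing out the atoms on two distinct objects gives a model of order $r$ with one variable per object and coupling bound $B=e\,2^rr!\,w\,n^{r-2}$.*

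The state of an object consists of its unobserved one-object atoms. The proposition includes all two-variable MLNs with unary and binary predicates.

## Coarse-to-Fine Search

Identify each state with a unit vector, and extend $H$ multi-affinely to tuples $z=(z_i)$ of real vectors whose entries sum to one. The *local score* of state $a$ of variable $i$ is $g_i^z(a)=H(a,z_{-i})/B$.

**Definition 3** The *margin* of variable $i$ in world $x$ is $m_i(x)=g_i^x(x_i)-\max_{a\ne x_i}g_i^x(a)$, or $\infty$ if $i$ has only one state. A *local optimum* is a world with no negative margin. It is *$(\lambda,t)$-sharp* if, for every $u\ge t$, at most $\lambda u$ variables have margin at most $u$.

Algorithm 1 estimates the local scores of an unknown local optimum at successively finer precisions $\tau$. Write $\rho(s)=\min(1,s^{-2})$.

---

**Algorithm 1** Coarse-to-Fine Search

**inputs:** $H$, a model with coupling bound $B$; parameters $\lambda\ge1$ and $t\ge8q\lambda$

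1. $K\leftarrow\lceil\log_2\max(1,n/t)\rceil$; $z\leftarrow$ any world
2. **for** $k=0,\dots,K$:
   - $\tau\leftarrow2^{K-k}t$
   - $p\leftarrow16q\lambda/\tau$ if $k<K$, and $p\leftarrow1$ if $k=K$
   - for each $i$: $y_i\leftarrow\arg\max_ag_i^z(a)$ and $\gamma_i(a)\leftarrow g_i^z(y_i)-g_i^z(a)$
   - for each $i$ independently: set $w_i$ to each $a\ne y_i$ with probability $\frac p{2q}\rho(\gamma_i(a)/\tau)$, and otherwise to $y_i$
   - $z\leftarrow y+(w-y)/p$
3. **return** $z$

---

The algorithm differs from CFPI in two ways. It needs no type hierarchy: each sampled correction stands for $1/p$ objects, and this number shrinks from level to level. Its pruning is also soft and reversible. A variable whose gaps $\gamma_i(a)$ far exceed $\tau$ is rarely touched, but it is reconsidered at the next level.

**Theorem 1** *There is a constant $C$, depending only on $q$, such that Algorithm 1 returns each $(\lambda,t)$-sharp local optimum with probability at least $\exp(-C(\lambda^2\ln n+\lambda t))$.*

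(All proofs are in the appendix.) At precision $\tau$, about $\lambda\tau$ variables are in doubt. Halving $\tau$ requires guessing about $\lambda^2$ corrections among them, each at constant cost. Theorem 1 assumes no noise. The role of noise is to make all local optima sharp.

**Theorem 2** *Let $H$ have coupling bound $B$, and let $\xi$ be $\sigma$-noise. The expected number of local optima of $H_\xi$ is at most an explicit $M=n^{O(1/\sigma^2)}$. For each $\delta\in(0,1)$, after $L=(M/\delta)^{O(1)}$ runs of Algorithm 1 with suitable parameters, the expected number of local optima never returned is at most $\delta$.*

## Coarse-to-Fine Inference

Add an independent standard Gumbel variable $\eta_i(a)$ to the score of each state, as in perturb-and-MAP (Papandreou and Yuille 2011; see also Tomczak 2016). For a fixed world $x$, the event $m_i(x)\ge0$ then depends only on $\eta_i$, and has probability $\mu(x_i\mid x_{-i})$. Hence
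$$\Pr_\eta(x\text{ is a local optimum})=\mathrm{PL}(x).\tag{1}$$
So $\Psi$ is an expected number of local optima, and in particular $\Psi\ge1$. Listing local optima lets us sample from $\pi=\mathrm{PL}/\Psi$.

The distribution $\pi$ can weight the modes of $\mu$ very badly. We correct it by alternating Gibbs sampling with Metropolis steps that propose from $\pi$. This works for every model, dense or not.

**Theorem 3** *Let $H$ be any finite score, and let $\Psi^*\ge\Psi$ be known. Given evaluations of $H$ and independent samples from $\pi$, one can sample from $\mu$ within total variation distance $\epsilon$ in $\mathrm{poly}(n,q,\Psi^*,\ln(1/\epsilon))$ operations. One can also estimate $Z/\Psi$ within a factor $1\pm\epsilon$, with probability $1-\epsilon$, in $\mathrm{poly}(n,q,\Psi^*,1/\epsilon)$ operations.*

Gibbs sampling need not mix here. It only has to become locally stationary, an idea we take from Liu et al. (2024). We show that a locally stationary distribution places most of its mass where $\mu/\mathrm{PL}$ is polynomially bounded in $\Psi^*$. From there, the standard minorization for independence samplers applies (Mengersen and Tweedie 1996).

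Combining these results gives our main theorem.

**Theorem 4** *Let $H$ have order $r$, at most $q$ states per variable, and coupling bound $B$. Let $\xi$ be $\sigma$-noise, and let $0<\epsilon<1$. There is a randomized algorithm that, given $H_\xi$, $B$, $\sigma$ and $\epsilon$, performs $n^{O(1/\sigma^2)}\epsilon^{-O(1)}$ operations. With probability at least $1-\epsilon$ over $\xi$, it does the following for the perturbed model:*

*(a) it produces a sample within total variation distance $\epsilon$ of $\mu$;*

*(b) with probability $1-\epsilon$, it estimates $Z$ within a factor $1\pm\epsilon$ and every single-variable marginal within $\epsilon$;*

*(c) with probability $1-\epsilon$, it returns a MAP world.*

Now take an MLN as in Proposition 1, with a fixed number of predicates. Perturb the weight of each unobserved one-object atom independently, with density at most $1/(\sigma wn^{r-1})$. Any two states of an object differ in some atom, so this is $\Omega(\sigma)$-noise. Given the states, the summed-out atoms are independent across pairs and easy to sample. Parts (a) and (b) therefore hold for the whole perturbed MLN, whatever the evidence and the size of the weights.

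## A Matching Lower Bound

The exponent in Theorem 4 is needed already for pairwise Boolean models and uniform noise.

**Theorem 5** *Consider scores $\sum_{i<j}J_{ij}x_ix_j+\sum_i(h_i+\xi_i)x_i$ on $\{0,1\}^n$, with $|J_{ij}|\le1$ and independent $\xi_i$ uniform on an interval of length $\sigma n$. Under randomized ETH, no algorithm with running time $f(\sigma)n^{o(1/\sigma^2)}$, for computable $f$, does any of the following on all such instances:*

- *find a MAP world with probability $3/4$;*
- *estimate $Z$ within a factor $2$ with probability $3/4$;*
- *sample with expected total variation error at most $1/4$.*

*Probabilities and expectations include the noise.*

Noise acts on a large group of variables as a concave penalty. A Hadamard matrix cancels this penalty in order $1/\sigma^2$ directions, and we hide a clique problem in those directions. The encoding by narrow bumps follows an idea used for neural networks by Froese et al. (2025).

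## Sparse Networks

For networks of bounded degree, a small fraction of the largest influence is not enough, but a constant multiple of it is. Call two variables *adjacent* if they share a table.

**Theorem 6** *Let $H$ have bounded order, Boolean variables, degree at most $\Delta\ge2$, and $|\partial_UH|\le B$ for all $|U|=2$, where $B\ge1$. Add $\sum_i\xi_ix_i$, where the $\xi_i$ are independent with densities at most $2^{-11}/(B\Delta)$. Then conclusions (a) and (b) of Theorem 4 hold with $(nB/\epsilon)^{O(\log\Delta)}$ operations.*

*Conversely, there is $c>0$ with the following property. For $B=1$, each sufficiently large $\Delta$, and noise uniform on $[-c\Delta,c\Delta]$, no polynomial-time algorithm estimates $Z$ within a factor $2$ with probability $3/4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof uses disagreement percolation (van den Berg 1993), canonical paths (Jerrum and Sinclair 1989), and warm starts under a weak Poincaré inequality, as in El Alaoui et al. (2023). The new step is a bound that charges each variable only for its neighbors inside a disagreement cluster.

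## Conclusion and Future Work

A small relative perturbation of the unit weights makes inference in dense models of bounded order polynomial at every temperature, with an exponent that is optimal under randomized ETH. The guarantees concern the perturbed model, and the algorithms do not certify their answers. Open problems include an errorless version, the use of a given type hierarchy to lower the exponent, and removing $\log\Delta$ from the exponent in Theorem 6.

## Appendix: Proofs of Theorems

### Proof of Proposition 1

Group the ground clauses by the set $O$ of objects in their hidden predicates. An untyped clause has at most $r!\,n^{r-|O|}$ groundings with a given $O$. So the group's total score $\theta_O$ is at most $r!\,wn^{r-|O|}$ in absolute value.

An unobserved atom on distinct objects $i,j$ occurs only in $\theta_{\{i,j\}}$. Up to an additive constant, summing out these atoms replaces $\theta_{\{i,j\}}$ by the logarithm of an average of its exponentials. This obeys the same bound. Since $\partial_U\theta_O=0$ unless $U\subseteq O$,
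$$|\partial_UH|\le2^r\sum_{j\ge0}\binom nj r!\,wn^{r-|U|-j}\le e\,2^rr!\,w\,n^{r-|U|}.\qquad\square$$

### Proof of Theorem 1

Fix a sharp local optimum $x$, and write $m_i=m_i(x)$. For $u\ge t$,
$$\sum_i\rho(m_i/u)=\int_u^\infty|\{i:m_i\le v\}|\,\frac{2u^2}{v^3}\,dv\le2\lambda u.\tag{2}$$

We compare the algorithm with a *guided run*, which differs only in how it draws $w$. Let $D=\{i:y_i\ne x_i\}$. Independently for each $i\in D$, the guided run sets $w_i=x_i$ with probability $p$. It sets all other $w_i$ to $y_i$. At the last level $p=1$, so it returns $x$ with certainty. All expectations below refer to the guided run.

**Accuracy.** At the start of a level, define
$$e_i=\max_a\left|[g_i^z(a)-g_i^z(x_i)]-[g_i^x(a)-g_i^x(x_i)]\right|.$$
Taking $a=y_i$ gives
$$i\in D\ \Longrightarrow\ e_i\ge\gamma_i(x_i)+m_i.\tag{3}$$

We claim that $\mathbb Ee_i^2\le\tau^2$ for all $i$ at every level. At level $0$, the coupling bound gives $e_i\le n\le\tau$. Suppose the claim holds at level $k<K$. By (3) and Markov's inequality, $\Pr(i\in D)\le\rho(m_i/\tau)$. So (2) gives $\mathbb E|D|\le2\lambda\tau$.

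Condition on the run up to the draw of $w$. The new tuple has $z_j=x_j$ for $j\notin D$, and $z_j=x_j+\zeta_j(y_j-x_j)$ for $j\in D$. The $\zeta_j$ are independent, with mean zero and variance at most $1/p$. Let $y^a$ be $y$ with state $a$ at position $i$. By multi-affinity, the new signed error for state $a$ is
$$\frac1B\sum_{\emptyset\ne U\subseteq D\setminus\{i\}}\partial_{U\cup\{i\}}H(x,y^a)\prod_{j\in U}\zeta_j.$$
The products are orthogonal. Also $np\ge1$, because $\tau<2n$ when $k<K$. The conditional second moment is therefore at most
$$\sum_{u\ge1}\frac{|D|^u}{u!}\,n^{2-2u}p^{-u}\le\frac{2|D|}p.$$
Summing over $a$, the new value of $\mathbb Ee_i^2$ is at most $4q\lambda\tau/p=\tau^2/4$. This proves the claim. The bound $\mathbb E|D|\le2\lambda\tau$ then holds at level $K$ too.

**Cost of guidance.** Let $s_i\le1/2$ be the probability that the unguided rule draws $w_i\ne y_i$. The KL divergence from the guided law of $w_i$ to the unguided law is at most
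$$2s_i+\mathbf 1[i\in D]\,p\left(\ln2q-\ln\rho(\gamma_i(x_i)/\tau)\right).$$

If $e_i<m_i/2$, then $y_i=x_i$ and every other state has gap above $m_i/2$. The opposite event has probability at most $\rho(m_i/2\tau)$. Hence $\mathbb E\,2s_i\le2p\rho(m_i/2\tau)$. By (2), these terms sum to at most $8p\lambda\tau$.

Next, $-\ln\rho(\gamma/\tau)=2\int_\tau^\infty\mathbf 1[\gamma>u]\,du/u$. For $u\ge\tau$, (3) and (2) give
$$\sum_i\Pr(\gamma_i(x_i)>u)\le\sum_i\frac{\tau^2}{\max(u,m_i)^2}\le\frac{2\lambda\tau^2}u.$$
So the $-\ln\rho$ terms contribute at most $4p\lambda\tau$.

One level thus costs at most $(12+2\ln2q)\,p\lambda\tau$ in expectation. Here $p\lambda\tau=16q\lambda^2$ for $k<K$, and $p\lambda\tau=\lambda t$ for $k=K$. By the chain rule, the divergence between the two runs is at most $C(\lambda^2\ln n+\lambda t)$. By data processing, this bounds the divergence between their outputs, which is $-\ln\Pr(\text{Algorithm 1 returns }x)$. $\square$

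### Proof of Theorem 2

Set $\lambda=8q^2/\sigma$, $t_0=8q\lambda$, and $M=2\exp(C(\lambda^2\ln n+\lambda t_0))$. Distinct outputs are disjoint events. So by Theorem 1, any model with coupling bound $B$ has at most $M/2$ local optima that are $(\lambda,t_0)$-sharp.

Consider all models obtained from $H$ by restricting some variables to a single state. They all have coupling bound $B$. Let $\Lambda<\infty$ be the largest expected number of local optima among their perturbations. Fix one of these models, and let $t\ge t_0$.

Suppose a local optimum is not $(\lambda,t)$-sharp. Then for some integer $j>\lambda t$, it has a set $S$ of $j$ variables with margins in $[0,j/\lambda]$. For a fixed world $x$, the margin $m_i(x)$ depends only on $\xi_i$. The margins are therefore independent, and
$$\Pr(0\le m_i(x)\le j/\lambda)\le\frac{qj}{\lambda\sigma n}.$$
For fixed $S$ and $x_S$, the sum $\sum_{x_{-S}}\prod_{i\notin S}\Pr(m_i(x)\ge0)$ is the expected number of local optima of a further restriction. It is thus at most $\Lambda$. The expected number of local optima that are not sharp is then at most
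$$\sum_{j>\lambda t}\left(\frac{en}j\right)^jq^j\left(\frac{qj}{\lambda\sigma n}\right)^j\Lambda=\sum_{j>\lambda t}(e/8)^j\Lambda\le2e^{-\lambda t}\Lambda.$$
Taking $t=t_0$ gives $\Lambda\le M/2+\Lambda/2$, so $\Lambda\le M$.

Now take $t=t_0+\lambda^{-1}\ln(4M/\delta)$. In expectation, at most $\delta/2$ local optima are not sharp. One run returns each sharp one with probability at least $p_0=(2/M)(\delta/4M)^C$. After $L=\lceil p_0^{-1}\ln(2M/\delta)\rceil$ runs, the expected number of sharp ones missed is at most $\delta/2$. $\square$

### Proof of Theorem 3

Let $\psi=\mu/\mathrm{PL}$. For a distribution $\nu$, define
$$I(\nu)=\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid x_{-i})\,\|\,\mu(\cdot\mid x_{-i})\big).$$

**Local stationarity controls $\psi$.** Write $\mathrm{Ent}$ for Shannon entropy under $\nu$. Conditioning reduces entropy, so $\mathrm{Ent}(x)\ge\sum_i\mathrm{Ent}(x_i\mid x_{-i})$. Therefore
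$$\mathbb E_\nu\ln\frac\nu{\mathrm{PL}}=-\mathrm{Ent}(x)+\sum_i\mathrm{Ent}(x_i\mid x_{-i})+I(\nu)\le I(\nu).$$
Jensen's inequality gives
$$\mathbb E_\nu\left(\ln\frac{\mathrm{PL}}\nu\right)_+\le\mathbb E_\nu\ln\left(1+\frac{\mathrm{PL}}\nu\right)\le\ln(1+\Psi),$$
and likewise $\mathbb E_\nu(\ln(\mu/\nu))_+\le\ln2$. Since $\psi=(\mu/\nu)(\nu/\mathrm{PL})$, we obtain
$$\mathbb E_\nu(\ln\psi)_+\le I(\nu)+\ln(2(1+\Psi)).\tag{4}$$
Put $A=(2e(1+\Psi^*))^4$ and $\mathcal G=\{x:\psi(x)\le A\}$. Since $I(\mu)=0$, (4) and Markov's inequality give $\mu(\mathcal G)\ge3/4$.

**One round.** Let $T=\lceil n\ln(4q^n/\epsilon)\rceil$. A round first makes $j$ Gibbs updates at uniformly random variables, with $j$ uniform on $\{0,\dots,T-1\}$. It then draws $x'\sim\pi$ and moves there with probability $\min(1,\psi(x')/\psi(x))$. This ratio does not involve $Z$, and a round preserves $\mu$.

By convexity and the chain rule, one Gibbs update lowers $\mathrm{KL}(\nu\|\mu)$ by at least $I(\nu)/n$. Suppose a round starts from $\nu\le(4q^n/\epsilon)\mu$. The initial divergence is at most $T/n$, so the average of $I$ over the $T$ possible times is at most $1$. By (4), the Gibbs phase ends in $\mathcal G$ with probability at least $3/4$.

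From $x\in\mathcal G$, the Metropolis step reaches $x'\in\mathcal G$ with probability at least $\pi(x')\psi(x')/A=\mu(x')/(A\Psi)$. So the law after the round dominates the measure $3\mu\mathbf 1_{\mathcal G}/(4A\Psi)$. This measure does not depend on $\nu$, and its mass is at least $1/(2A\Psi)$.

**Mixing.** The worlds in $\mathcal G$ with $\mu(x)\ge q^{-n}/4$ have $\mu$-mass at least $1/2$, and hence $\pi$-mass at least $1/(2A\Psi)$. Start from the highest-scoring of $O(A\Psi^*\ln(2/\epsilon))$ samples from $\pi$. With probability $1-\epsilon$, this world has $\mu(x)\ge q^{-n}/4$. Condition on such a start. Every later law $\nu$ then satisfies $\nu\le4q^n\mu$.

Suppose the total variation distance $d$ between $\nu$ and $\mu$ is at least $\epsilon$. Write $\nu-\mu=d(\nu^+-\nu^-)$, where $\nu^\pm$ are distributions with disjoint supports. Both are at most $(4q^n/\epsilon)\mu$. So the next round multiplies $d$ by at most $1-1/(2A\Psi)$. After $O(A\Psi^*\ln(2/\epsilon))$ rounds, $d\le\epsilon$.

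**Estimation.** The function $F=e^H/\mathrm{PL}=Z\psi$ is computable. Let $F^*$ be its median over $O(\ln(2/\epsilon))$ samples from $\mu$. With probability $1-\epsilon$, we have $F^*\le AZ$ and $\mu(F\le F^*)\ge1/4$. Now
$$\mathbb E_\pi\big[F\,\mathbf 1[F\le F^*]\big]=\frac Z\Psi\,\mu(F\le F^*).$$
The variable on the left is at most $4A\Psi$ times its mean. Hence $\mathrm{poly}(\Psi^*/\epsilon)$ samples estimate both its mean and $\mu(F\le F^*)$ to relative error $\epsilon$. Samples from $\mu$ come from the chain above, run with proportionally smaller error. Rescaling $\epsilon$ completes the proof. $\square$

### Proof of Theorem 4

For (c), apply Theorem 2 with $\delta=\epsilon^2$ and return the best world found.

For (a) and (b), let $\mathrm{PL}$ and $\Psi$ refer to $H_\xi$. Adding Gumbel variables cannot increase a density bound, so $\xi+\eta$ is $\sigma$-noise. By (1) and Theorem 2, $\mathbb E_\xi\Psi\le M$. Thus $\Psi\le\Psi^*=M/\epsilon$ with probability at least $1-\epsilon$.

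Let $N=\mathrm{poly}(nM/\epsilon)$ bound the number of samples from $\pi$ that Theorem 3 needs. This includes enough calls to its sampler to estimate all marginals by averaging. Set $\delta=\epsilon^2/N$.

A *trial* draws $\eta$, runs Algorithm 1 $L$ times on $H_{\xi+\eta}$, and lists the distinct local optima returned. Given $\xi$, let $\mathrm{PL}'(x)$ be the probability that $x$ is listed. By (1), $\mathrm{PL}'\le\mathrm{PL}$. By Theorem 2 and Markov's inequality, with probability at least $1-\epsilon$ over $\xi$,
$$\sum_x(\mathrm{PL}(x)-\mathrm{PL}'(x))\le\epsilon/N.$$

Accept a trial with probability equal to its list size divided by $L$, and output a uniform member of the list. The output law is proportional to $\mathrm{PL}'$. Since $\Psi\ge1$, it is within $\epsilon/N$ of $\pi$, and a trial is accepted with probability at least $1/(2L)$. We can therefore supply all $N$ samples, with total error $O(\epsilon)$, from a fixed budget of $\mathrm{poly}(NL)$ trials.

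The mean list size is within a factor $1\pm\epsilon$ of $\Psi$, and list sizes are at most $L$. So $\mathrm{poly}(L/\epsilon)$ further trials estimate $\Psi$, and with it $Z$. Each run of Algorithm 1 takes $n^{O(1)}$ operations. Rescaling $\epsilon$ gives the theorem. $\square$

### Proof of Theorem 5

Under ETH, $k$-Clique on $N$ vertices has no algorithm with running time $f(k)N^{o(k)}$ (Chen et al. 2006). The reduction from 3-SAT is deterministic, so the same holds for randomized algorithms under randomized ETH.

Take a graph on $\{0,\dots,N-1\}$. By adding universal vertices, assume that $k$ is a power of four and $4\le k\le N$. Set $\sigma=1/(3\sqrt k)$, $\alpha=1/(2kN)$ and $\delta=\alpha/(4N)$.

**Encoding the clique.** For $z\in[-\frac12,\frac12]^k$, define $m=k+\binom k2$ *tests*. Each is a linear form with a set of *codes*.

- For each $a$, the form $z_a$ has the codes $\alpha v$, for all vertices $v$.
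- For each $a<b$, the form $z_a+z_b/N$ has the codes $\alpha(v+v'/N)$, for all adjacent ordered pairs $(v,v')$.

All codes are multiples of $4\delta$. The function
$$\mathrm{bump}(u)=(u+\delta)_+^2-3(u+\delta/3)_+^2+3(u-\delta/3)_+^2-(u-\delta)_+^2$$
vanishes outside $(-\delta,\delta)$ and has its maximum $2\delta^2/3$ at $0$. Let $\Phi(z)$ be the sum of $\mathrm{bump}(\text{form}-\text{code})$ over all tests and their codes.

A clique $v_1,\dots,v_k$ gives $\Phi=2m\delta^2/3$ at $z_a=\alpha v_a$. Conversely, suppose every test contributes a positive amount. Then each $z_a$ is within $\delta$ of some $\alpha v_a$. Each $\alpha(v_a+v_b/N)$ is within $3\delta$ of a code of its test, and so equals that code. The $v_a$ then form a clique. Without a clique, therefore, $\Phi\le2(m-1)\delta^2/3$ everywhere.

Split each bump into eight terms with coefficients $\pm1$, and use $-l_+^2=(-l)_+^2-l^2$. This gives
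$$\Phi=\sum_{g=1}^G(l_g)_+^2-\sum_{g\in E}l_g^2,$$
with $G\le8k^2N^2$ and $E\subseteq\{1,\dots,G\}$. Each $l_g$ is affine, has linear coefficients of size at most $1$, and satisfies $|l_g|\le2$ on the cube.

**The model.** Take $2k$ groups of $R_0=GR$ variables and $G$ groups of $R$ variables, so that $n=(2k+1)R_0$. Let $s,t\in[0,1]^k$ and $u\in[0,1]^G$ record the fraction of ones in each group. Put $z=s-\frac12\mathbf 1$ and $z'=t-\frac12\mathbf 1$. Let $W$ be an orthogonal matrix with entries $\pm k^{-1/2}$. Define $H=\sigma nR_0Q$, where
$$Q=\frac{|s|^2+|t|^2-|Wz-z'|^2}2+\frac1{kG}\sum_gu_gl_g(z)-\frac1{2k^2G}\sum_{g\in E}l_g(z)^2.$$

The second derivatives of $Q$ have size at most $k^{-2}$ in $(s,s)$, $k^{-1/2}$ in $(s,t)$, and $1/(kG)$ in $(s,u)$. All others vanish. Since $\sigma n/R_0\le\sqrt k$, every $|J_{ij}|\le1$. By shifting the unit weights, we may take the noise to be uniform on $[-\sigma n,0]$.

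**The optimum.** Given the fractions, the best world uses the largest noise values in each group. Consider a group of size $R'$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that its empirical distribution function is uniformly within $\kappa$ of the true one, except with probability $2e^{-2R'\kappa^2}$. In that case, for every feasible fraction $f$, the largest $fR'$ values sum to $-\sigma nR'(f^2/2\pm(\kappa+1/R'))$.

Up to an error $(2k+1)(\kappa+1/R)$, the value $\max H_\xi/(\sigma nR_0)$ is thus the maximum over feasible fractions of
$$\tilde Q=Q-\frac{|s|^2+|t|^2}2-\frac{|u|^2}{2G}.$$
Allowing arbitrary real fractions changes this maximum by at most $\mathrm{poly}(k)/R$. Maximizing over $u$ gives $u_g=(l_g)_+/k\le1$, and leaves
$$-\tfrac12|Wz-z'|^2+\frac{\Phi(z)}{2k^2G}.$$
At a clique point $|z|\le1/2$, so $z'=Wz$ is feasible. With $\Gamma=\delta^2/(3k^2G)$, the maximum is therefore $m\Gamma$ if there is a clique, and at most $(m-1)\Gamma$ otherwise.

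Take $\kappa=R^{-1/3}$, and let $R$ be a sufficiently large fixed power of $N$. With probability $0.99$, the errors total at most $\Gamma/10$. The values of $\max H_\xi$ in the two cases are then separated by at least $\sigma nR_0\Gamma/2\ge100n$.

Now $\ln Z$ is within $n\ln2$ of $\max H_\xi$. A sample from $\mu$ scores within $n\ln2+5$ of it with probability $0.99$. So each of the three tasks decides $k$-Clique with probability above $2/3$. Since $n=N^{O(1)}$ and $1/\sigma^2=9k$, the theorem follows. $\square$

### Proof of Theorem 6

Let $\phi=2^{-11}/(B\Delta)$. Let $d_S(i)$ be the number of neighbors of $i$ in $S$.

**Counting connected sets.** Encoding a depth-first traversal shows that at most $(4\Delta)^s$ subtrees with $s$ vertices contain a given vertex $v$. We claim that, for $s\ge2$,
$$\sum_{S\ni v\text{ connected},\ |S|=s}\ \prod_{i\in S}d_S(i)\le(32\Delta)^s.\tag{5}$$
The left side counts sets $S$ in which each vertex points to a neighbor in $S$. Each component of the pointer graph has exactly one cycle. Choose a root on each cycle and delete its pointer. Extend the resulting forest to a spanning tree of $S$.

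The configuration is determined by this tree, the forest edges, the roots, and the deleted pointers. The forest edges and the roots each have at most $2^s$ choices. A deleted pointer stays in its own component, and the product of the component sizes is at most $2^s$. This proves (5).

**Disagreements are small.** Draw $x,x'$ independently from the perturbed $\mu$. Fix a connected set $S$ of size $s\ge2$, and let $y,y'$ range over assignments outside $S$ that agree on its neighbors. The probability that $S$ is a component of $\{i:x_i\ne x_i'\}$ is
$$\sum_{y,y'}\mu(y)\mu(y')\sum_a\mu(a\mid y)\mu(\bar a\mid y),$$
where $\bar a$ is the complement of $a\in\{0,1\}^S$. We have $\mu(y)\le\sum_b\mu(y\mid x_S=b)$. This upper bound has total mass $2^s$ and does not depend on $\xi_S$.

Given $y$, the log-odds of $i\in S$ always lie within $Bd_S(i)$ of some $u_i$, which is $\xi_i$ plus a constant. By the chain rule,
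$$\mu(a\mid y)\mu(\bar a\mid y)\le\prod_{i\in S}\min\big(1,e^{Bd_S(i)-|u_i|}\big).$$
Each factor has expectation at most $\phi(2Bd_S(i)+2)\le4\phi Bd_S(i)$. Averaged over the noise, the probability that $S$ is a component is thus at most $(32\phi B)^s\prod_id_S(i)$.

Let $\beta$ be the probability, given the noise, that some component has more than $k\ge1$ variables. By (5), $\mathbb E\beta\le n\sum_{s>k}2^{-s}=n2^{-k}$.

**A Markov chain.** Let $\mathcal S$ be the family of connected sets of size at most $k$, so that $|\mathcal S|\le2n(4\Delta)^k$. Write $z^S$ for $z$ with $S$ flipped. The chain picks $S\in\mathcal S$ uniformly and chooses between $z$ and $z^S$ in proportion to $\mu$. Its kernel is an average of orthogonal projections. Its Dirichlet form is
$$\mathcal E(f)=\frac1{2|\mathcal S|}\sum_{z,S}\frac{\mu(z)\mu(z^S)}{\mu(z)+\mu(z^S)}\big(f(z)-f(z^S)\big)^2.$$

Join each pair $x,x'$ whose disagreement components lie in $\mathcal S$ by flipping those components in order of their least elements. Suppose the path uses the step $(z,S)$, and put $z'=x\oplus x'\oplus z$. Each table meets at most one component, so
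$$\mu(x)\mu(x')=\mu(z)\mu(z')=\mu(z^S)\mu(z'^S).$$
Given $(z,S)$, the world $z'$ determines the pair. The pairs using this step therefore have total weight at most $\min(\mu(z),\mu(z^S))$. Paths have length at most $n$, so Cauchy–Schwarz gives
$$\mathrm{Var}_\mu f\le2n|\mathcal S|\,\mathcal E(f)+\beta(\max f-\min f)^2.$$

Start the chain from a law whose density with respect to $\mu$ is at most $e^2$. Later densities $f$ stay in $[0,e^2]$, and each step lowers their variance by at least $\mathcal E(f)$. Some step among the first $T$ has $\mathcal E(f)\le e^4/T$. So after $T$ steps the variance is at most $e^4(2n|\mathcal S|/T+\beta)$. The total variation error is at most the square root of this.

**Annealing.** Let $H_1$ be the affine function agreeing with $H_\xi$ at the zero world and at the unit vectors. Then $H_2=H_\xi-H_1$ is free of noise, and $|H_2|\le J=\lceil nB\Delta\rceil$. The distributions $\mu_j\propto\exp(H_1+jH_2/J)$, for $0\le j\le J$, all satisfy the hypotheses of the theorem. The first is a product distribution, and consecutive ones have density ratio at most $e^2$.

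Run the chain for $\mu_1,\dots,\mu_J$ in turn; the errors add. Choose $k=O(\log(nB/\epsilon))$ and $T=|\mathcal S|\,\mathrm{poly}(J/\epsilon)$. By Markov's inequality, with probability $1-\epsilon$ over the noise, all $J$ errors are below any prescribed fixed power of $\epsilon/J$. This gives samples and marginals.

Consecutive partition functions have ratio $\mathbb E_{\mu_j}e^{H_2/J}$, the mean of a variable in $[1/e,e]$. Estimating each ratio to relative error $O(\epsilon/J)$ gives $Z$.

**Hardness.** There is $\gamma>0$ such that approximating the maximum cut of a cubic graph on $N$ vertices within $\gamma N$ is NP-hard (Alimonti and Kann 2000). Replace each vertex by $d=\lfloor\Delta/3\rfloor$ copies, and each edge by a complete bipartite graph. Let $H$ be half the number of cut edges, so that $B=1$.

By multilinearity, $\max H$ is $d^2/2$ times the original maximum cut. After perturbation, $\ln Z$ is within $dN(\ln2+c\Delta)$ of $\max H$. For small $c$ and large $\Delta$, a factor-$2$ estimate of $Z$ therefore approximates the cut within $\gamma N$. $\square$
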